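\documentclass[notitlepage]{article}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=3cm]{geometry}

\newtheorem{setting}{Setting}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tX}{\tilde{X}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eqr}[1]{Eq.~\eqref{eq:#1}}

\begin{document}

\title{How Proximal Can a Regularizer Be\\ Without a Feasible Set?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The regret bounds for FTRL-Proximal require a bounded feasible set,
  yet in its best-known application, logistic regression on sparse
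  binary features, the algorithm is run without one. We show that it
  then has no sublinear regret guarantee. On a fixed finite set of
  examples with at most three active features each, and with labels
  drawn from a correctly specified logistic model, per-coordinate
  FTRL-Proximal (and so diagonal AdaGrad) can accumulate loss
  $\Omega(T^{3/2})$. Earlier lower bounds for this algorithm used linear
  losses. We then locate the boundary of the failure. With two active
  features per example, or with a shared learning rate, regret is
  $\sqrt{T}$ up to logarithmic factors. If the regularizers are centered
  roughly a fraction $\theta$ of the way from the origin (Dual
  Averaging) to the current point (FTRL-Proximal), then regret is
  sublinear on all binary data exactly when $\theta\le 1/2$.
\end{abstract}

\section{Introduction}
We study online logistic regression. In round $t$ the algorithm holds
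weights $x_t\in\R^n$ and receives a feature vector $a_t$ with a label
$y_t\in\{0,1\}$. It pays $f_t(x_t)$, where
$f_t(x)=\log(1+e^{a_t\cdot x})-y_t\,a_t\cdot x$. Allowing for an $L_1$
penalty of weight $\mu\ge0$ per round, its regret against $u\in\R^n$ is
\[
  \Regret_T(u)\equiv\sum_{t=1}^T\big(f_t(x_t)+\mu\norm{x_t}_1\big)
  -\sum_{t=1}^T\big(f_t(u)+\mu\norm{u}_1\big).
\]
All of our results are of interest already for $\mu=0$.

An adaptive Follow-The-Regularized-Leader (FTRL) algorithm adds a
regularizer $r_t$ in every round. \citet{mcmahan17} organizes these
algorithms by where $r_t$ is minimized. FTRL-Centered algorithms, such as
Dual Averaging \citep{nesterov09,xiao10}, use a fixed point.
FTRL-Proximal algorithms, which he shows include adaptive Mirror Descent,
use the current point $x_t$. The regret bound for the second family
contains the distances $\norm{u-x_t}$, and so he requires a bounded
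feasible set \citep[Sec.~3.3]{mcmahan17}. However, the per-coordinate
FTRL-Proximal algorithm deployed for click prediction by
\citet{mcmahan13} has no feasible set. Neither does diagonal AdaGrad
\citep{duchi11,mcmahan10} as it is usually implemented.

For general convex losses the feasible set is known to matter.
\citet{orabona18} drive the iterate far from the origin with linear
losses and then reverse their sign, which forces at least linear regret.
The logistic loss resists this attack, because the gradient of a
correctly classified example vanishes exponentially with its margin.
When the features are binary the adversary also has only finitely many
loss functions to choose from. One might therefore expect the loss itself
to do the job of the feasible set. We ask whether it does, and how close
to $x_t$ the regularizers can safely be centered.

\paragraph{Outline} Section~\ref{sec:family} defines a family of
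algorithms that joins Dual Averaging to FTRL-Proximal, states our four
theorems, and compares them with earlier work. Section~\ref{sec:tools}
develops two general lemmas and proves the bounds for $\theta\le1/2$.
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:safe}
treats the two cases in which FTRL-Proximal needs no feasible set.

\paragraph{Summary of Contributions} Our main result is that
per-coordinate FTRL-Proximal can have regret $\Omega(T^{3/2})$ on a fixed
binary data set, for every choice of its learning rate parameters and of
its fixed $L_1$ and $L_2$ penalties. After a finite prefix the labels are
fair coin flips, and the order of the feature vectors is fixed in
advance. Always predicting $1/2$ costs only $T\log2$.

The counterexample uses three active features per example, per-coordinate
learning rates, and regularizers centered more than halfway to $x_t$. We
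prove that each of these is needed. Its growth rate is also the largest
possible, up to a factor of $\sqrt{\log T}$.

\section{The Algorithm Family and Its Regret}\label{sec:family}

\subsection{From Centered to Proximal Regularizers}

\paragraph{Notation and Definitions} Let $\sigma(z)=1/(1+e^{-z})$. We
call $z_t=a_t\cdot x_t$ the \emph{score} and $d_t=\sigma(z_t)-y_t$ the
\emph{residual}, so the gradient is $g_t=d_ta_t$. With
$b_t=(2y_t-1)a_t$ we have
\begin{equation}\label{eq:small}
  g_t=-|d_t|\,b_t\qquad\text{and}\qquad
  |d_t|=\sigma(-b_t\cdot x_t)\le e^{-b_t\cdot x_t}.
\end{equation}
Coordinate $i$ is \emph{active} in round $t$ if $a_{t,i}\neq0$. We write
$g_{1:t}=\sum_{s=1}^tg_s$, and likewise for other sums.

\begin{setting}\label{setting}
  Fix $\alpha,\beta>0$, $\lambda,\mu\ge0$ and $\theta\in[0,1]$, and let
  $a_t\in[-1,1]^n$. Define the accumulators, inverse learning rates, and
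  increments
  \[
    G_{t,i}=\sum_{s=1}^tg_{s,i}^2,\qquad
    h_{t,i}=\frac{\beta+\sqrt{G_{t,i}}}{\alpha},\qquad
    \Delta_{t,i}=h_{t,i}-h_{t-1,i},
  \]
  and write $h_0=\beta/\alpha$ and $\Lambda_t=\lambda+\mu t$. The
  algorithm selects $x_1=0$ and
  \begin{equation}\label{eq:update}
    x_{t+1}=\argmin_{x\in\R^n}\ g_{1:t}\cdot x+\Lambda_t\norm{x}_1+r_{0:t}(x).
  \end{equation}
  Here $r_0(x)=\frac{h_0}{2}\norm{x}_2^2$ and
  $r_t(x)=\frac12\sum_i\Delta_{t,i}(x_i-c_{t,i})^2$, with centers given by
  \[
    \Delta_{t,i}\,c_{t,i}
    =\big(h_{t-1,i}^{1-\theta}\,h_{t,i}^{\theta}-h_{t-1,i}\big)\,x_{t,i}.
  \]
\end{setting}

When $\theta=0$ we have $c_t=0$, which is AdaGrad Dual Averaging. When
$\theta=1$ we have $c_t=x_t$, which is per-coordinate FTRL-Proximal. With
$\theta=1$ and $\mu=0$ we get exactly the algorithm of \citet{mcmahan13},
whose $L_2$ penalty can be absorbed into $\beta$. If also $\lambda=0$ we
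get diagonal AdaGrad. For intermediate $\theta$, the ratio
$c_{t,i}/x_{t,i}$ tends to $\theta$ as $\Delta_{t,i}/h_{t,i}\to0$.
Algorithm~\ref{alg} gives the update in closed form.

\begin{algorithm}[t]
\caption{Per-Coordinate FTRL with Proximity $\theta$}\label{alg}
\begin{algorithmic}
\STATE $x\leftarrow0$, \ $v\leftarrow0$, \ $G\leftarrow0$
\FOR{$t=1,2,\dots$}
\STATE Receive $(a_t,y_t)$ and set $g\leftarrow(\sigma(a_t\cdot x)-y_t)\,a_t$
\FOR{each coordinate $i$}
\STATE $h\leftarrow(\beta+\sqrt{G_i})/\alpha$, \quad
       $G_i\leftarrow G_i+g_i^2$, \quad
       $h'\leftarrow(\beta+\sqrt{G_i})/\alpha$
\STATE $v_i\leftarrow v_i+g_i-\big(h^{1-\theta}(h')^{\theta}-h\big)x_i$
\STATE $x_i\leftarrow-\sign(v_i)\max\{|v_i|-\Lambda_t,\,0\}/h'$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Threshold at One Half}
Throughout, $\BO(\cdot)$ hides constants that do not depend on $T$ or on
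the order and labels of the examples.

\begin{theorem}\label{thm:half}\emph{\textbf{At Most Half Proximal}}
  Consider Setting~\ref{setting}. If $\theta<1/2$, then for all $u$ and $T$,
  \[
    \Regret_T(u)\le\lambda\norm{u}_1+\sum_{i=1}^n\left(\alpha\sqrt{G_{T,i}}
    +\frac{(1+1/\beta)\,h_{T,i}\,u_i^2+\alpha/\beta}{1-2\theta}\right)
    =\BO(\sqrt T).
  \]
  If $\theta=1/2$, then $\Regret_T(u)=\BO(T^{3/4})$ for every $u$.
\end{theorem}

\begin{theorem}\label{thm:lower}\emph{\textbf{More Than Half Proximal}}
  For each $\theta\in(1/2,1]$ there are a dimension $n$, a set
  $\cA\subseteq\{0,1\}^n$, and a constant $c>0$ with the following
  property. Let $\alpha,\beta>0$, $\lambda\ge0$ and $\delta\in(0,1)$ be
  arbitrary, and let $0\le\mu\le\mu_0$, where $\mu_0>0$ depends on the
  preceding parameters. Then there are a vector $x^*\in\R^n$ and a
  deterministic sequence $a_1,a_2,\ldots\in\cA$ such that, if the labels
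  are independent with $\Pr[y_t=1]=\sigma(a_t\cdot x^*)$, then with
  probability at least $1-\delta$,
  \[
    \norm{x_T}_\infty\ge c\,\alpha\sqrt T\qquad\text{and}\qquad
    \sum_{t=1}^Tf_t(x_t)\ge c\,\alpha\,T^{3/2}
    \qquad\text{for all large $T$.}
  \]
  For $\theta=1$ we can take $n=284$, with at most three ones in each
  $a\in\cA$.
\end{theorem}

Every fixed comparator has loss $\BO(T)$, so the regret against $x^*$, or
against any other $u$, is $\Omega(T^{3/2})$. Lemma~\ref{lem:step}(a)
below and the Cauchy--Schwarz inequality show that always
$|x_{T+1,i}|\le\sum_t|g_{t,i}|/h_{t,i}\le\alpha\sqrt{T\log(1+T/\beta^2)}$.
Thus both rates in Theorem~\ref{thm:lower} are within $\BO(\sqrt{\log T})$
of the largest possible. In the proof, $\theta>1/2$ is exactly the
condition under which the parameters of the construction can be chosen.

The $\sqrt T$ rate for $\theta=0$ is well known
\citep{duchi11,mcmahan17}. \citet{fang20} obtain such bounds for Mirror
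Descent by shrinking the iterate toward $x_1$ by the ratio of consecutive
learning rates; see also \citet{jacobsen22}. Our family shrinks by the
power $1-\theta$ of that ratio (Lemma~\ref{lem:step}), so the two
theorems determine how much of this stabilization is needed. The closest
lower bound is that of \citet{orabona18} for linear losses. In batch
optimization, \citet{besancon26} construct a convex $(L_0,L_1)$-smooth
function on which diagonal AdaGrad diverges, although the version with a
shared learning rate converges. On convex functions with a minimizer and
Lipschitz gradients both versions converge \citep{traore21}. Our losses
do have Lipschitz gradients, and the divergence comes from the order of
the examples.

\subsection{When FTRL-Proximal Needs No Feasible Set}

\begin{theorem}\label{thm:two}\emph{\textbf{Two Active Features}}
  Consider Setting~\ref{setting} with $\theta=1$, and suppose each
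  $a_t\in\{-1,0,1\}^n$ has at most two nonzero entries. Then for all
  labels and all $t\le T+1$,
  \[
    \norm{x_t}_\infty\le
    2^n\big(\log T+2\alpha+2\mu\alpha/\beta\big)
    \big(1+n\log(1+\sqrt T/\beta)\big)+\alpha/\beta,
  \]
  and $\Regret_T(u)=\BO(\sqrt T\log^4T)$ for every $u$.
\end{theorem}

This covers models with two one-hot fields, such as a user and an item.
It also covers Elo ratings ($a_t=e_i-e_j$) with a separate adaptive rate
for each player. \citet{shah22} studies how large adversarial games can
make Elo ratings when all players share one constant rate. The difficulty
in Theorem~\ref{thm:two} is that the ratios between the rates are
unbounded and keep changing.

\begin{theorem}\label{thm:shared}\emph{\textbf{A Shared Learning Rate}}
  Consider Setting~\ref{setting} with $\theta=1$, but with
  $G_{t,i}=\sum_{s\le t}\norm{g_s}_2^2$ for every $i$. Suppose the $a_t$
  come from a fixed finite set $\cA$. Then for all labels,
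  $\max_{t\le T+1}\norm{x_t}_2=\BO(\log T)$, and
  $\Regret_T(u)=\BO(\sqrt T\log^2T)$ for every $u$.
\end{theorem}

Theorem~\ref{thm:shared} is a short consequence of the perceptron cycling
theorem \citep{block70,amaldi05}. We include it because it applies to the
data set of Theorem~\ref{thm:lower}, and so identifies the per-coordinate
rates as the cause of the failure.

\section{General Tools and the Bounds for $\theta\le1/2$}\label{sec:tools}
The update separates over coordinates, so we drop the index $i$ when
discussing just one. The two lemmas below hold for any positive
non-decreasing sequence $h_t$. Define the shrunken weight and the
\emph{scaled weight}
\[
  w_t=(h_{t-1}/h_t)^{1-\theta}x_t\qquad\text{and}\qquad
  X_t=h_{t-1}^{1-\theta}\,x_t.
\]
Following \citet[Sec.~6]{mcmahan17}, we write the FTRL update as a step
from the current point, using subgradients of the penalty.

\begin{lemma}\label{lem:step}
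  There are $\xi_t\in\Lambda_{t-1}\,\partial|x_t|$, with $\xi_1=0$, such that
  \begin{equation}\label{eq:step}
    x_{t+1}=w_t-\frac{g_t+\xi_{t+1}-\xi_t}{h_t},
    \qquad\text{that is,}\qquad
    X_{t+1}=X_t-\frac{g_t+\xi_{t+1}-\xi_t}{h_t^{\theta}}.
  \end{equation}
  Moreover:
  \begin{itemize}
  \item[(a)] $(\xi_{t+1}-\xi_t)x_{t+1}\ge\mu|x_{t+1}|$. Hence
    $|x_{t+1}|\le|x_t|-\sign(x_{t+1})\,g_t/h_t$ if $x_{t+1}\ne0$.
  \item[(b)] $|x_{t+1}-w_t|\le(|g_t|+\mu)/h_t$.
  \item[(c)] For $s\le t$, \
    $\big|X_{t+1}-X_s+\sum_{r=s}^th_r^{-\theta}g_r\big|\le2\Lambda_th_s^{-\theta}$.
  \end{itemize}
\end{lemma}
\begin{proof}
  The optimality condition for \eqr{update} is
  $g_{1:t}+\xi_{t+1}+h_tx_{t+1}-\sum_{s\le t}\Delta_sc_s=0$. Subtracting
  the same condition for $t-1$ and using
  $h_{t-1}x_t+\Delta_tc_t=h_tw_t$ gives \eqr{step}.

  For (a), note that $\xi_{t+1}x_{t+1}=\Lambda_t|x_{t+1}|$ and
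  $|\xi_t|\le\Lambda_{t-1}$. Then multiply \eqr{step} by $\sign(x_{t+1})$.

  For (b), $w_t$ has the sign of $x_t$, so some
  $\xi'\in\Lambda_t\partial|w_t|$ has $|\xi'-\xi_t|\le\mu$. Monotonicity
  of the subdifferential gives $(\xi_{t+1}-\xi')(x_{t+1}-w_t)\ge0$. So
  \eqr{step} implies $h_t(x_{t+1}-w_t)^2\le(|g_t|+\mu)|x_{t+1}-w_t|$.

  For (c), summation by parts gives
  \[
    \sum_{r=s}^th_r^{-\theta}(\xi_{r+1}-\xi_r)
    =h_t^{-\theta}\xi_{t+1}-h_s^{-\theta}\xi_s
    +\sum_{r=s+1}^t\big(h_{r-1}^{-\theta}-h_r^{-\theta}\big)\xi_r,
  \]
  and the absolute values of the coefficients add up to $2h_s^{-\theta}$.
\end{proof}

\begin{lemma}\label{lem:regret}
  For each coordinate let
  $E_t=g_t(x_t-w_t)+\frac{h_t}{2}(w_t-u)^2-\frac{h_{t-1}}{2}(x_t-u)^2$. Then
  \[
    \Regret_T(u)+\sum_{i}\frac{h_{T,i}}{2}(x_{T+1,i}-u_i)^2
    \le\lambda\norm{u}_1+\frac{h_0}{2}\norm{u}_2^2
    +\sum_i\sum_{t=1}^T\left(\frac{g_{t,i}^2}{2h_{t,i}}+E_{t,i}\right).
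  \]
\end{lemma}
\begin{proof}
  By \eqr{step},
  \[
    (g_t+\xi_{t+1}-\xi_t)(x_{t+1}-u)
    =\tfrac{h_t}{2}\big((w_t-u)^2-(x_{t+1}-u)^2-(w_t-x_{t+1})^2\big).
  \]
  Add $g_t(x_t-x_{t+1})$ to both sides and use
  $g_t(w_t-x_{t+1})-\frac{h_t}{2}(w_t-x_{t+1})^2\le g_t^2/(2h_t)$. This gives
  \[
    g_t(x_t-u)+(\xi_{t+1}-\xi_t)(x_{t+1}-u)
    \le\frac{g_t^2}{2h_t}+E_t+\frac{h_{t-1}}{2}(x_t-u)^2-\frac{h_t}{2}(x_{t+1}-u)^2.
  \]
  By Lemma~\ref{lem:step}(a) and $x_1=0$, the $\xi$ terms sum over $t$ to
  at least $\mu\sum_{t\le T}|x_t|-\Lambda_T|u|$. Summing over $t$ and $i$
  and using the convexity of $f_t$ proves the claim.
\end{proof}

For $\theta=1$ we have $E_t=\frac12\Delta_t(x_t-u)^2$, and the lemma is
the FTRL-Proximal bound of \citet{mcmahan17}. The standard inequality
$\sum_tg_t^2/\sqrt{G_t}\le2\sqrt{G_T}$ \citep[Lemma~4]{mcmahan17} applies
both per coordinate and to the shared accumulator. So in either case,
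\begin{equation}\label{eq:radius}
  \theta=1,\quad\max_{t\le T}\norm{x_t}_\infty\le R
  \qquad\Longrightarrow\qquad
  \Regret_T(u)=\BO\big((1+R^2)\sqrt T\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
  Let $\rho_t=h_{t-1}/h_t$. Since $\Delta_t\le1/\alpha$, we have
  $1/\rho_t\le1+1/\beta$. Expanding the squares,
  \[
    E_t=(1-\rho_t^{1-\theta})g_tx_t
    -\tfrac12h_{t-1}(1-\rho_t^{1-2\theta})x_t^2
    -\big(h_{t-1}^{1-\theta}h_t^\theta-h_{t-1}\big)ux_t+\tfrac12\Delta_tu^2.
  \]
  We have $1-\rho_t^{1-\theta}\le\Delta_t/h_t$. By concavity,
  $1-\rho_t^{1-2\theta}\ge(1-2\theta)(1-\rho_t)$ and
  $0\le h_{t-1}^{1-\theta}h_t^\theta-h_{t-1}\le\theta\Delta_t$. Therefore
  \begin{equation}\label{eq:E}
    E_t\le\tfrac12\Delta_tu^2+\Delta_t\left(\Big(\frac{|u|}{2}+\frac1{h_t}\Big)|x_t|
    -\frac{1-2\theta}{2}\,\rho_tx_t^2\right).
  \end{equation}
  If $\theta<1/2$, maximizing over $|x_t|$ bounds the second term by
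  \[
    \frac{1}{1-2\theta}\left(\frac{\Delta_tu^2}{4\rho_t}
    +\frac{1}{h_{t-1}}-\frac1{h_t}\right).
  \]
  Summing in Lemma~\ref{lem:regret} proves the first claim.

  If $\theta=1/2$, let $M=\max_i\max_{t\le T+1}\sqrt{h_{t-1,i}}\,|x_{t,i}|$.
  Since $\Delta_t/(h_t\sqrt{h_{t-1}})\le2(h_{t-1}^{-1/2}-h_t^{-1/2})$ and
  $\Delta_t/\sqrt{h_t}\le2(\sqrt{h_t}-\sqrt{h_{t-1}})$, we have
  \begin{equation}\label{eq:M}
    \sum_{t\le T}\frac{\Delta_t|x_t|}{h_t}\le\frac{2M}{\sqrt{h_0}}
    \qquad\text{and}\qquad
    \sum_{t\le T}\Delta_t|x_t|\le2M\sqrt{(1+1/\beta)h_T}.
  \end{equation}
  The losses are non-negative, so $\Regret_{T'}(0)\ge-T\log2$ for all
  $T'\le T$. Applying Lemma~\ref{lem:regret} with $u=0$ at each such $T'$
  gives $M^2/2\le T\log2+n\alpha\sqrt T+2nM/\sqrt{h_0}$. Hence
  $M=\BO(\sqrt T)$. For general $u$, Equations \eqref{eq:E} and
  \eqref{eq:M} now give $\sum_tE_t=\BO(T^{3/4})$.
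\end{proof}

\section{The Lower Bound}\label{sec:lower}
The idea is easiest to see for $\theta=1$. Suppose two coordinates have
weight $-A$ and very small learning rates. We present them together with
a third coordinate whose learning rate is large. The score is near $-2A$,
so positive labels raise the third weight, while negative labels have
almost no effect. The third weight can be raised well beyond $A$ before
the first two have moved much. We call this \emph{writing}.

Next we pair the new coordinate with one of opposite weight. The score is
now small, so random labels leave both weights in place while making
their learning rates small. We call this \emph{holding}. The new
coordinates can then be used to write still larger weights. Finitely many
coordinates suffice, because a coordinate that has been idle long enough
again has a large learning rate relative to those in use.

\subsection{The Construction}
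Choose an even integer $K$ and an integer $q$ with
\begin{equation}\label{eq:q}
  2\,(2K)^{(1-\theta)/2}\ \le\ q\ \le\ \tfrac1{60}\,(K/16)^{\theta/2}.
\end{equation}
This is possible because $\theta>1/2$. Note that $2\le q\le\sqrt K/240$.
Let $\eps=1/(100K)$, and choose $N$ with $2^N\ge4K/\eps^2$.

There are $N$ \emph{layers}, indexed modulo $N$. Layer $k$ consists of
the coordinates $(k,i,s)$ with $1\le i\le q$ and $s=\pm1$. Four more
coordinates $p_s$ and $p'_s$, for $s=\pm1$, are used only at the start.
Thus $n=2qN+4$. We identify a binary feature vector with its support. A
\emph{block} is a run of rounds with the same feature vector.

The sequence starts with two \emph{seed blocks} $\{p_s,p'_s\}$, whose
lengths are chosen below. Then come stages $k=0,1,2,\dots$. Stage $k$
uses the scale $\ell_k=2^k\ell_0$, for a large integer $\ell_0$, and has
two parts.
\begin{itemize}
\item \textbf{Write blocks.} For each \emph{target} $(k,i,s)$ there is a
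  block of $2\ell_k$ rounds. Its feature vector consists of the target
  and the $q$ \emph{helpers} $(k-1,i',-s)$, $1\le i'\le q$. In stage $0$
  the only helper is $p_{-s}$.
\item \textbf{Hold blocks.} Then for each $i$ there is a block of
  $K\ell_k$ rounds with feature vector $\{(k,i,+1),(k,i,-1)\}$.
\end{itemize}
The set $\cA$ of these vectors depends only on $\theta$, and each has at
most $q+1$ ones. For $\theta=1$ we can take $K=2^{18}$, $q=2$ and $N=70$,
which gives $n=284$.

We call a label sequence \emph{good} if the following hold.
\begin{itemize}
\item[(L1)] In seed block $s$, all labels equal $(1+s)/2$.
\item[(L2)] Each write block of stage $k$ contains between
  $(1-\eps)\ell_k$ and $(1+\eps)\ell_k$ ones.
\item[(L3)] When a hold block of stage $k$ is cut into $K\ell_k/2$
  consecutive pairs, at least $K\ell_k/5$ of them contain both labels.
\end{itemize}
We will prove the two inequalities of Theorem~\ref{thm:lower} for every
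good label sequence. Let $\kappa=1-\theta/2\in[\frac12,\frac34)$ and
\[
  A_k=\frac{\alpha\sqrt{\ell_k}}{\kappa},\qquad
  B_k=A_k\Big(\frac{\sqrt{\ell_k}}{\alpha}\Big)^{1-\theta}
     =\frac{\alpha^\theta\ell_k^{\kappa}}{\kappa}.
\]
These are the magnitudes of the weight and the scaled weight that stage
$k$ writes. We choose $\ell_0$ first, then the seed blocks, then $\mu_0$
and $x^*$. Below, $o(1)$ denotes a quantity that tends to $0$ as
$\ell_0\to\infty$, uniformly in $k$, in $\mu\le\mu_0$, and over good
label sequences.

\paragraph{The seed blocks} Assume for now that $\Lambda_t\le\lambda+1$
through stage $0$. Let
\[
  R=2A_0\big(1+\sqrt{2q\ell_0}/\beta\big)+(2q\ell_0+2\lambda+2)/h_0.
\]
We end seed block $s$ when the weight of $p_s$, multiplied by $s$, first
reaches $R$ under the labels (L1). This is a deterministic length.

To bound it, take $s=+1$; the other case is symmetric. The two active
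weights are equal. While they are below $R$, each round has
$-d_t\ge\sigma(-2R)$. By Lemma~\ref{lem:step}(c), after $j$ such rounds
the weight is at least
$\sigma(-2R)\,\alpha j/(\beta+\sqrt j)-2(\lambda+1)/h_0$. So each seed
block has length at most some $J$ that does not depend on $\mu$.

Let $h$ be the inverse rate of $p_s$ at the end of its seed block. This
coordinate is active in only $2q\ell_0$ further rounds. Until the end of
stage $0$, its inverse rate therefore grows by a factor of at most
$1+\sqrt{2q\ell_0}/\beta$, and its scaled weight changes by at most
$(2q\ell_0+2\lambda+2)h^{-\theta}$. By the choice of $R$,
\begin{equation}\label{eq:seed}
  s\,x_{t,p_s}\ge2A_0\qquad\text{throughout stage $0$.}
\end{equation}

\paragraph{The penalty} Stage $k$ ends by round $2J+4qK\ell_k$. Choose
$\mu_0>0$ with
\[
  \mu_0\,(2J+4qK\ell_N)\le1\qquad\text{and}\qquad
  16\,qK\,2^{N/2}\mu_0\le\eps.
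\]
Then $\Lambda_t\le\lambda+1$ through stage $N$, which justifies the
assumption above. In every stage $k$ we have
$\Lambda_t\le\lambda+1+4qK\mu_0\ell_k$.

\subsection{Analysis of One Stage}

\begin{lemma}\label{lem:stage}
  If $\ell_0$ is large enough and the labels are good, then for every
  $k\ge0$:
  \begin{itemize}
  \item[(i)] In each round of a write block with target $(k,i,s)$, we
    have $s\,z_t\le-A_k/4$.
  \item[(ii)] At the end of stage $k$, each coordinate $(k,i,s)$ satisfies
    \[
      |X-sB_k|\le B_k/50\qquad\text{and}\qquad
      K\ell_k/16\le G\le(K+2)\ell_k.
    \]
  \end{itemize}
\end{lemma}

\begin{proof}
  We use induction on $k$, and write $\ell,A,B$ for $\ell_k,A_k,B_k$.
  Between rounds, $x$, $X$, $G$ and $h$ denote the current values for a
  coordinate, so that $x=Xh^{\theta-1}$.

  \medskip\noindent\emph{Removing the penalty.} For a coordinate in
  layer $k-1$ or $k$, let $\tX$ equal $X$ at the start of the stage and
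  change by $-h_t^{-\theta}g_t$ in each round. Let $H=h_0$ if $k<N$, and
  $H=\sqrt{\ell_{k-N}}/\alpha$ otherwise. By (ii) for earlier stages,
  these coordinates have $h\ge H$. The choice of $\mu_0$ gives
  $2\Lambda_t/H\le\eps A$ during the stage, when $\ell_0$ is large. Also
  $H\le\sqrt\ell/\alpha$. So Lemma~\ref{lem:step}(c) gives, throughout
  the stage,
  \begin{equation}\label{eq:shadow}
    |X-\tX|\le\eps B\qquad\text{and}\qquad|X-\tX|\,h^{\theta-1}\le\eps A.
  \end{equation}

  \medskip\noindent\emph{The helpers stay large.} Let $k\ge1$. A
  coordinate $(k-1,i,s)$ is active in $4q\ell_{k-1}$ rounds of the stage.
  By (ii) for stage $k-1$ and the right inequality in \eqr{q}, its $\tX$
  moves by at most
  \[
    4q\ell_{k-1}\,\alpha^\theta(K\ell_{k-1}/16)^{-\theta/2}
    =4q\kappa\,(16/K)^{\theta/2}B_{k-1}\le B_{k-1}/20.
  \]
  Together with \eqr{shadow}, this shows that throughout the stage
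  \begin{equation}\label{eq:helper}
    |X-sB_{k-1}|\le B_{k-1}/10,\qquad
    G\le\tfrac32K\ell_{k-1},\qquad
    h\le\sqrt{2K\ell_{k-1}}/\alpha.
  \end{equation}
  The left inequality in \eqr{q} now gives
  \begin{equation}\label{eq:helperweight}
    s\,x\ge0.9\,(2K)^{-(1-\theta)/2}A_{k-1}\ge1.8\,A_{k-1}/q\ge1.27\,A/q.
  \end{equation}
  So the helpers of any target have total weight of magnitude at least
  $1.27A$, with sign opposite to the target's $s$. For $k=0$ the same
  holds by \eqr{seed}.

  \medskip\noindent\emph{The targets start out negligible.} At the start
  of the stage each target has
  \begin{equation}\label{eq:old}
    G\le\eps^2\ell/2,\qquad|X|\le\eps B,\qquad|x|\le\eps A.
  \end{equation}
  If $k<N$ all three quantities are zero. Otherwise the target has been
  idle since stage $k-N+1$, and by Lemma~\ref{lem:step}(a) idle weights
  do not grow. Equation~\eqref{eq:helper} for that stage and $h\ge H$
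  give $G\le2K\ell_{k-N}$, $|X|\le2B_{k-N}$ and $|x|\le2A_{k-N}$. Then
  \eqr{old} follows from $2^N\ge4K/\eps^2$ and $\kappa\ge1/2$.

  \medskip\noindent\emph{Write blocks.} By symmetry take $s=+1$. Let
  $\zeta=e^{-A/4}$, and note that $\ell\zeta=o(1)$. Suppose
  $z_t\le-A/4$ in all rounds of the block so far. Then rounds with label
  $1$ had $-d_t\in[1-\zeta,1]$, and rounds with label $0$ had
  $d_t\in[0,\zeta]$. From the $j$th round with label $1$ onward, the
  target has $h\ge(1-\zeta)\sqrt j/\alpha$. So if there have been $P$
  such rounds, they have raised $\tX$ by at most
  \begin{equation}\label{eq:rise}
    (1-\zeta)^{-\theta}\alpha^\theta\sum_{j\le P}j^{-\theta/2}
    \le(1-\zeta)^{-\theta}\alpha^\theta P^\kappa/\kappa.
  \end{equation}
  Rounds with label $0$ only lower $\tX$. Multiplying by $h^{\theta-1}$
  and using \eqr{shadow}, \eqr{old} and (L2), we find
  \[
    x\le2\eps A+\frac{\alpha\sqrt P}{\kappa(1-\zeta)}\le1.01A.
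  \]
  The next score is therefore at most $1.01A-1.27A\le-A/4$. This proves (i).

  Now let $P$ be the number of ones in the whole block. In the $j$th
  round with label $1$ we have $G\le j+\eps^2\ell/2+2\ell\zeta^2$. For
  large $\ell_0$ this implies
  \[
    \alpha^2h^2\le(1+\eps)(G+\beta^2/\eps)\le(1+\eps)(j-1+\eps^2\ell).
  \]
  Comparing with an integral, and using (L2) and $\kappa\ge1/2$,
  \[
    \sum_{j\le P}(j-1+\eps^2\ell)^{-\theta/2}
    \ge\frac{P^\kappa-(\eps^2\ell)^\kappa}{\kappa}
    \ge(1-2\eps)\frac{\ell^\kappa}{\kappa}.
  \]
  So the rounds with label $1$ raise $\tX$ by at least
  $(1-\zeta)(1-\eps/2)(1-2\eps)B$. The other rounds lower it by at most
  $2\ell\zeta h_0^{-\theta}=o(1)$. Combining this with \eqr{old} and
  \eqr{rise}, every target leaves its write block with
  \begin{equation}\label{eq:written}
    |\tX-sB|\le4\eps B\qquad\text{and}\qquad|G-\ell|\le2\eps\ell.
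  \end{equation}
  Neither quantity changes again before its hold block.

  \medskip\noindent\emph{Hold blocks preserve the scaled weights.} Denote
  the two active coordinates by subscripts $+$ and $-$. Both receive the
  gradient $d_t$. By \eqr{written}, their accumulators always differ by
  at most $4\eps\ell$ and are at least $0.9\ell$. So $h_+$ and $h_-$ are
  within a factor $1+3\eps$ of each other, and both lie between
  $\sqrt{0.9\ell}/\alpha$ and $\sqrt{2K\ell}/\alpha$.

  Let $D=\tX_+-\tX_-$ and $Y=\tX_++\tX_-$. In one round $D$ changes by at
  most
  \[
    |h_+^{-\theta}-h_-^{-\theta}|
    \le3\eps\big(\alpha/\sqrt{0.9\ell}\big)^\theta\le3\eps B/\ell.
  \]
  Hence $|D-2B|\le(8+3K)\eps B$ throughout the block.

  Initially $|Y|\le8\eps B$, and we claim that $|Y|\le12\eps B$
  throughout. As long as this holds, \eqr{shadow} gives
  \begin{equation}\label{eq:held}
    |X_\pm\mp B|\le\big(11+\tfrac32K\big)\eps B\le B/50.
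  \end{equation}
  The score satisfies $h_+^{1-\theta}z=X_++(h_+/h_-)^{1-\theta}X_-$, and
  the right side is within $8\eps B$ of $Y$. So whenever
  $|Y|\ge10\eps B$, the score has the sign of $Y$ and
  $|z|\ge2\eps A/\sqrt{2K}$. In such a round either the step in $Y$ is
  directed toward zero, or the label agrees with the sign of the score.
  In the second case $|d_t|\le e^{-|z|}$ by \eqr{small}. A round changes
  $Y$ by at most $2|d_t|h_0^{-\theta}$, so
  \[
    |Y|\le10\eps B+2h_0^{-\theta}\Big(1+K\ell\,e^{-2\eps A/\sqrt{2K}}\Big)
    =(10\eps+o(1))B.
  \]
  This proves the claim by induction over the rounds of the block. So
  \eqr{held} holds at the end of the block. It continues to hold until
  the end of the stage, since $\tX_\pm$ no longer change. This is the
  first half of (ii).

  \medskip\noindent\emph{Hold blocks raise the accumulators.} During the
  block each active coordinate has $|x|\le3A$ and
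  $\Delta_t/h_t\le1/G_t\le2/\ell$. By Lemma~\ref{lem:step}(b), its weight
  changes in one round by at most $(1+\mu)/h_t+6A/\ell=o(1)$. So in a
  pair of consecutive rounds with different labels,
  \[
    |d_t|+|d_{t+1}|\ge1-|\sigma(z_{t+1})-\sigma(z_t)|\ge0.9,
  \]
  and hence $d_t^2+d_{t+1}^2\ge0.4$. By (L3) each accumulator grows by at
  least $0.08K\ell\ge K\ell/16$. It grows by at most $K\ell$, which
  completes the proof of (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Let $x^*$ equal $sM$ on $p'_s$ and $0$ on all other coordinates. After
  the seed blocks the labels are then fair coin flips. By Hoeffding's
  inequality, (L2) or (L3) fails in stage $k$ with probability
  exponentially small in $\ell_k$. For large $\ell_0$ these probabilities
  sum to at most $\delta/2$. Condition (L1) fails with probability at
  most $2J\sigma(-2M)$, which is at most $\delta/2$ for large $M$.

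  Suppose the labels are good, and let round $T$ belong to stage $k+1$.
  For large $k$ we have $T\le9qK\ell_k$. By Lemma~\ref{lem:stage}(i), a
  write block of stage $k$ contains at least $(1-\eps)\ell_k$ rounds with
  loss at least $A_k/4$. So the total loss is at least
  $\alpha\ell_k^{3/2}/4$. By \eqr{helperweight},
  $\norm{x_T}_\infty\ge\alpha\sqrt{\ell_k}/q$. Since $q$ and $K$ depend
  only on $\theta$, the theorem follows.
\end{proof}

\section{Bounded Iterates Without a Feasible Set}\label{sec:safe}
In this section $\theta=1$. By \eqr{radius}, it is enough to bound the
iterates.

\subsection{Two Active Features}
We use a potential that stays close to $\norm{x}_\infty$, however unequal
the learning rates are. By Lemma~\ref{lem:step}(b), a weight changes by at
most $\tau=\alpha+\mu\alpha/\beta$ in one round. Let $m=\log T+2\tau$.
For a positive vector $h$ and $S\subseteq[n]=\{1,\dots,n\}$, write
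$h(S)=\sum_{i\in S}h_i$. Define
\[
  F_h(y)=m\sum_{U\subseteq[n]}\min\{y,h(U)\},\qquad
  V_S(x,h)=\frac{\sum_{i\in S}h_i|x_i|-F_h(h(S))}{h(S)},
\]
and let $V=\max_{S\neq\emptyset}V_S$. The concave function $F_h$ has a
kink at every subset sum of $h$. These kinks separate the weights in a
maximizing set from all the others.

\begin{lemma}\label{lem:potential}
  The potential $V$ has the following properties.
  \begin{itemize}
  \item[(a)] $\norm{x}_\infty-2^nm\le V(x,h)\le\norm{x}_\infty$.
  \item[(b)] If $h\le h'\le e^\gamma h$ coordinatewise, then
    $V(x,h')\le V(x,h)+2^nm\gamma$.
  \item[(c)] If $V(x,h)=V_S(x,h)\ge0$, then $|x_i|\ge m$ for all
    $i\in S$, and $|x_i|\ge|x_j|+m$ for all $i\in S$ and $j\notin S$.
  \end{itemize}
\end{lemma}
\begin{proof}
  Let $Q(h)=\norm{x}_\infty-V(x,h)$. Then
  \[
    Q(h)=\min_{S\ne\emptyset}\left(
    \sum_{i\in S}\frac{h_i}{h(S)}\big(\norm{x}_\infty-|x_i|\big)
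    +m\sum_U\min\Big\{1,\frac{h(U)}{h(S)}\Big\}\right).
  \]
  All terms are non-negative. Taking $S$ to be a single largest
  coordinate shows $Q(h)\le2^nm$, which proves (a). Replacing $h$ by $h'$
  multiplies each ratio by at least $e^{-\gamma}$. So
  $Q(h)-Q(h')\le(1-e^{-\gamma})Q(h)\le2^nm\gamma$, which proves (b).

  For (c), let $v=V(x,h)$. Every set $S'$, including the empty set,
  satisfies $\sum_{i\in S'}h_i|x_i|\le v\,h(S')+F_h(h(S'))$, with
  equality for $S'=S$. Let $F'_-$ and $F'_+$ be the left and right
  derivatives of $F_h$ at $h(S)$. Comparing $S$ with $S\setminus\{i\}$
  and with $S\cup\{j\}$, and using concavity, gives
  \[
    |x_i|\ge v+F'_-\qquad\text{and}\qquad|x_j|\le v+F'_+.
  \]
  The term $U=S$ ensures that $F'_-\ge F'_++m\ge m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
  Let $V^+=\max\{V,0\}$. We first show that for $t\le T$,
  \begin{equation}\label{eq:Vstep}
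    V^+(x_{t+1},h_t)\le V^+(x_t,h_t)+\frac{1}{h_0T}.
  \end{equation}
  We may assume $V(x_{t+1},h_t)>0$. Let $S$ attain this maximum. By
  Lemma~\ref{lem:potential}(c) the weights $x_{t+1,i}$ with $i\in S$ are
  nonzero, so Lemma~\ref{lem:step}(a) and \eqr{small} give
  \[
    V_S(x_{t+1},h_t)-V_S(x_t,h_t)
    \le\frac{|d_t|}{h_t(S)}\sum_{i\in S}\sign(x_{t+1,i})\,b_{t,i}.
  \]
  If the sum is not positive we are done. Otherwise, since $b_t$ has at
  most two nonzero entries and they are $\pm1$, some active coordinate
  lies in $S$, and every active $i\in S$ has
  $b_{t,i}=\sign(x_{t+1,i})$. At most one active coordinate lies outside
  $S$. Lemma~\ref{lem:potential}(c) then gives $b_t\cdot x_{t+1}\ge m$.
  Hence $b_t\cdot x_t\ge\log T$, and $|d_t|\le1/T$. Since
  $h_t(S)\ge|S|h_0$, \eqr{Vstep} follows.

  By Lemma~\ref{lem:potential}(b),
  $V^+(x_t,h_t)\le V^+(x_t,h_{t-1})+2^nm\sum_i\log(h_{t,i}/h_{t-1,i})$.
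  The potential $V^+$ starts at zero. Summing both inequalities, it never
  exceeds $1/h_0+2^nmn\log(1+\sqrt T/\beta)$ during the first $T$ rounds.
  Lemma~\ref{lem:potential}(a) gives the stated bound on
  $\norm{x_t}_\infty$, and \eqr{radius} gives the regret bound.
\end{proof}

\subsection{A Shared Learning Rate}
We use the following form of the perceptron cycling theorem
\citep{block70,amaldi05}. Appendix~\ref{sec:cycling} contains a proof.

\begin{lemma}\label{lem:cycling}
  For every finite $\cB\subset\R^n$ there is a constant $C_\cB$ with the
  following property. Let $m>0$ and $v_1=0$, and suppose
  $v_{j+1}=v_j+\gamma_jb_j$, where $b_j\in\cB$, $0\le\gamma_j\le m$ and
  $b_j\cdot v_j\le m$. Then $\norm{v_j}_2\le C_\cB\,m$ for all $j$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:shared}]
  Let $\cB=\cA\cup(-\cA)\cup\{\pm e_1,\dots,\pm e_n\}$. Using
  \eqr{step}, split round $t$ into the gradient step $(|d_t|/h_t)\,b_t$
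  followed by the $n$ penalty steps $-(\xi_{t+1,i}-\xi_{t,i})e_i/h_t$.
  Each step has the form $\gamma b$ with $b\in\cB$, and
  $0\le\gamma\le(2+\mu)/h_0$ by Lemma~\ref{lem:step}(b). By
  Lemma~\ref{lem:step}(a), a nonzero penalty step ends at a point $x$
  with $b\cdot x\le0$, so it also starts at such a point.

  Delete all zero steps, and all gradient steps with
  $b_t\cdot x_t>\log T$. By \eqr{small}, the steps deleted from the first
  $T$ rounds have total length at most $\sqrt n/h_0$. The remaining steps
  satisfy Lemma~\ref{lem:cycling} with $m=\log T+(n+2+\mu)/h_0$. Thus
  $\norm{x_t}_2\le C_\cB m+\sqrt n/h_0$, and \eqr{radius} completes the
  proof.
\end{proof}

\section{Conclusions}
For FTRL-Proximal, the logistic loss can replace the feasible set when
examples have two active binary features, or when finitely many examples
are learned with a shared rate. It cannot do so with three active
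features and per-coordinate rates. Moving the centers of the regularizers
halfway back to the origin restores sublinear regret on all data, and no
smaller move within our family does.

The lower bound is an asymptotic statement about a carefully ordered
stream. Its constants are poor, its seed blocks are very long, and it
says nothing about feature vectors drawn independently from a fixed
distribution. We do not know whether the rate $T^{3/4}$ at $\theta=1/2$
or the factor $2^n$ in Theorem~\ref{thm:two} can be improved, or whether
three active features suffice for every $\theta>1/2$.

\appendix
\section{Proof of Lemma~\ref{lem:cycling}}\label{sec:cycling}
By scaling we may take $m=1$. We prove the following claim by induction
on $|\cB|$. If a run $v_1,\dots,v_L$ obeys the step conditions, starts
anywhere, and has $\norm{v_j}_2\le\norm{v_L}_2$ for all $j$, then
$\norm{v_L-v_j}_2\le C_\cB$ for all $j$. The lemma follows by taking
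$j=1$ and letting $L$ be any time at which the norm is at its running
maximum.

The claim is trivial for $\cB=\emptyset$. Otherwise let $C'$ be the
largest constant for a proper subset of $\cB$, and let
$r=\max_{b\in\cB}\norm{b}_2$. If the run omits some vector of $\cB$, the
bound $C'$ applies. If not, let $s$ be the largest index such that steps
$s,\dots,L-1$ use all of $\cB$. The steps after $s$ use a proper subset,
so $\norm{v_L-v_j}_2\le C'+r$ for all $j\ge s$. Each $b\in\cB$ satisfies
$b\cdot v_j\le1$ for some such $j$. Therefore
\[
  b\cdot v_L\le C''\equiv1+r(C'+r)\qquad\text{for all $b\in\cB$.}
\]
Now fix any $j$ and let $e=v_L-v_j$, which lies in the cone generated by
$\cB$. By Carath\'eodory's theorem, $e$ is a non-negative combination of
linearly independent vectors of $\cB$. There are finitely many such
subsets, so the coefficients sum to at most $H\norm{e}_2$ for a constant
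$H$ depending only on $\cB$. The inequality
$\norm{v_L-e}_2\le\norm{v_L}_2$ gives
$\norm{e}_2^2\le2\,e\cdot v_L\le2HC''\norm{e}_2$. So the claim holds with
$C_\cB=\max\{C',2HC''\}$.\qed

\end{document}
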